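# Generalized Nyström is stable without truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Nyström method approximates a matrix $A$ by $AX(Y^TAX)^\dagger Y^TA$, where $X,Y$ are random. Nakatsukasa proved that it is numerically stable if the small singular values of the core $Y^TAX$ are truncated. The plain method, which inverts the triangular factor of the core however ill-conditioned it is, has only been observed to be stable. We prove its stability for Gaussian sketches in ordinary round-to-nearest arithmetic. For every nonzero $A$, with high probability, the computed approximant differs from the exact one by at most a polynomial in the dimensions times $u\|A\|_F$, where $u$ is the unit roundoff. This holds (i) in one working precision, for Householder QR with fused multiply-add, once $u$ is below a threshold independent of the entries of $A$, and (ii) with a logarithmic word length, if the core is factored with a few guard bits. No probabilistic model of roundoff is assumed. The error bound also avoids the factor $\sqrt r$ in the original stability theorem, where $r$ is the rank.

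## 1 Introduction

Sketching is a standard way to compute a low-rank approximation of a large matrix $A\in\mathbb R^{m\times n}$. The algorithm of Halko, Martinsson and Tropp (HMT) [12] draws a random $X\in\mathbb R^{n\times r}$ and projects $A$ onto the range of $AX$, with error $E_{\rm HMT}=A-(AX)(AX)^\dagger A$. It reads $A$ twice and orthogonalizes a tall matrix. The generalized Nyström (GN) approximant [4, 16, 21]
$$A_{\rm GN}=AX(Y^TAX)^\dagger Y^TA,\qquad Y\in\mathbb R^{m\times(r+\ell)},$$
needs neither. Nakatsukasa [16, §5.1] proposed the following implementation.

> **Algorithm 1.1 (plain GN).**
> 1. Compute $AX$, $Y^TA$ and the core $Y^T(AX)$.
> 2. Compute a thin Householder factorization $Y^TAX=QR$, without pivoting.
> 3. Compute $F=(AX)R^{-1}$ by substitution, and $G=Q^T(Y^TA)$. The approximant is $FG$.

For Gaussian sketches and $\ell\ge2$, the error in exact arithmetic satisfies ([21], [8, Thm. 2.1])
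$$\mathbb E_Y\|A-A_{\rm GN}\|_F^2=\Big(1+\frac r{\ell-1}\Big)\|E_{\rm HMT}\|_F^2.\tag{1.1}$$
The main theorem of [16], its Theorem 4.1, concerns *stabilized* GN (SGN), which discards the singular values of the core below a tolerance $\epsilon$. It bounds the error of the computed approximant by
$$\mathbb E\|A-\hat A_{\rm SGN}\|_F\le\Big(\frac{4e\sqrt r\,(r+\ell)}{\ell}+1\Big)\mathbb E\|E_{\rm HMT}\|_F+\mathcal O(u\|A\|),\tag{1.2}$$
where $\mathcal O$ hides polynomial factors in the dimensions. Plain GN behaves just as well in experiments, but the proof does not cover it [16, §4.2]. A recent survey [7] still records its stability as an observation. Two questions remain:

- Is Algorithm 1.1 stable as it stands?
- Is the computed approximant as accurate as the exact one?

The first question cannot be answered by upper bounds on rounding errors alone. If $\operatorname{rank}A<r$ and all the errors vanish, then $R$ is singular, so the algorithm can succeed only because of roundoff. We show that the randomness of a Gaussian sketch forces the deterministic rounding errors to keep $R$ away from singularity. This answers both questions positively, under the conditions on the precision given in Section 2.1.

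*Notation.* The spectral and Euclidean norms are written $\|\cdot\|$. We let $\sigma_j$ be the $j$th singular value of $A$ (zero if $j>\min(m,n)$), and $\sigma_{\min}(Z)=\min_{\|x\|=1}\|Zx\|$. The $i$th row of $Z$ is $[Z]_i$, the $j$th column of $X$ is $x_j$, and hats denote computed quantities. We put
$$s=r+\ell,\qquad B=AX,\qquad M=Y^TAX,\qquad \Gamma=mns/\delta,$$
where $\delta\in(0,\frac12]$ is a failure probability. We fix $\kappa$ with $s\le\kappa(\ell+1)$. The choice $\ell=\lceil r/2\rceil$ of [16] allows $\kappa=3$.

The letters $c,C$ denote positive absolute constants and $c(\kappa),C(\kappa)$ constants depending only on $\kappa$. Their values may vary. We write $a\lesssim b$ for $a\le\Gamma^Cb$, and $a\lesssim_\kappa b$ for $a\le\Gamma^{C(\kappa)}b$. Adapting a convention of [16], $\epsilon_*$ stands for any quantity of norm $\lesssim_\kappa u$.

## 2 The plain method in floating-point arithmetic

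We use binary arithmetic with rounding to nearest, ties to even, and no overflow or underflow. Let $\mathcal P=\{0\}\cup\{\pm2^i:i\in\mathbb Z\}$. On each component of $\mathbb R\setminus\mathcal P$, rounding takes $z$ to the nearest point of a grid $d\mathbb Z$, with ties going to $2d\mathbb Z$. The *spacing* $d$ is a power of two and satisfies $u|z|<d\le2u|z|$.

Throughout, $A$ is a nonzero floating-point matrix and $1\le r\le\min(m,n)$. The matrices $X,Y$ are independent standard Gaussian, and the algorithm receives their entrywise roundings. Each entry of a matrix product is computed as an inner product, in any fixed order of summation, with or without fused multiply-add (FMA). The output is $\hat A=\hat F\hat G$.

We use the usual normalization of Householder QR. At step $t$, let $p_t\in\mathbb R^{s-t+1}$ be the first column of the trailing matrix. Let $v_t$ be $p_t+\operatorname{sign}(p_{t1})\|p_t\|e_1$ scaled to have first entry 1, and let $\tau_t=(\|p_t\|+|p_{t1}|)/\|p_t\|=2/\|v_t\|^2$. Every other trailing column $z$ is updated by
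$$w=\tau_t(v_t^Tz),\qquad z\leftarrow z-wv_t.\tag{2.1}$$
We say that the update *uses FMA* if each entry of $z-wv_t$ is rounded once.

### 2.1 Stability properties

We prove that, with probability at least $1-\delta$, Algorithm 1.1 does not break down and
$$\|\hat A-A_{\rm GN}\|_F\le\Gamma^{C(\kappa)}\,u\,\|A\|_F\tag{2.2}$$
in each of two settings.

- **One precision (Theorem 4.1).** The update (2.1) uses FMA, and $u\le\Gamma^{-C(\kappa)rs}$.
- **Guard bits (Theorem 5.1).** We have $u\le\Gamma^{-C(\kappa)}$ and $\delta\ge2^{-\ell}$, and step 2 alone carries $O(\log(s/\delta))$ extra bits.

Nothing is assumed about the rank, conditioning or singular value gaps of $A$. If $\mathcal S$ is the event that (2.2) holds and $\ell\ge2$, then (1.1) and Jensen's inequality give
$$\mathbb E\big[\mathbf 1_{\mathcal S}\|A-\hat A\|_F\big]\le\sqrt{1+\frac r{\ell-1}}\;\mathbb E\|E_{\rm HMT}\|_F+\Gamma^{C(\kappa)}u\|A\|_F .\tag{2.3}$$
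For $\ell=r/2$ the factor in (2.3) tends to $\sqrt3$, whereas that in (1.2) is $12e\sqrt r+1$. An exceptional event is unavoidable for the plain method, as we show in Section 6.

### 2.2 Related studies

The closest work is [16]. Later stability analyses of related methods also regularize the core. Truncation is used for CUR by Park and Nakatsukasa [17] and for the Nyström method by Bucci, Nakatsukasa and Park [2]. Carson and Daužickaitė [3] analyze a shifted Nyström method. Epperly and Webber [8] give sharp bounds for GN in exact arithmetic, which (2.2) transfers to the computed approximant.

The regularizing effect of rounding was observed by Rump [20] and studied by Boutsikas, Drineas and Ipsen [1]. Dexter et al. [5] and Ma, Yu and Drineas [15] prove it for one *stochastic* rounding of a matrix, where the errors are independent by construction. Our errors are deterministic, and those of the factorization could cancel those made in forming the core.

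That rounding errors equidistribute under a nonresonance condition is known for linear maps on a fixed lattice, from work of Vladimirov [22] and Guihéneuf [11]. We use this idea, but must verify nonresonance uniformly in $A$ for a core that may have any rank. We also borrow the use of column distances to bound $\sigma_{\min}$ (see [18]), maximum-volume bases [10], and the comparison of distributions through Taylor expansion of a band-limited function [14].

## 3 Accuracy of the computed approximant

This section reduces (2.2) to a lower bound on $\sigma_{\min}(\hat R)$. Scaling $A$ by a power of two, we assume from now on that $1\le\|A\|_F<2$. We also assume $u\le\Gamma^{-C(\kappa)}$ with a sufficiently large exponent.

### 3.1 Key facts

We use the standard error bounds for inner products, substitution and Householder QR [13, §3.1, Thm. 8.5, §19.3].

- Householder QR of an $s\times r$ matrix $Z$, stopped after any number of steps, yields an exact orthogonal transformation of $Z+\Delta$ with $\|\Delta\|_F\le Csru\|Z\|_F$. Each $(\hat\tau_t,\hat v_t)$ is within $Csu$ of the exact pair for the computed pivot column.
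- If $\|X\|_F,\|Y\|_F\lesssim1$, then $\|\hat B-B\|,\|\hat M-M\|\lesssim u$, and for some $Q$ with orthonormal columns,
$$Q\hat R=M+\epsilon_*,\qquad \hat G=Q^TY^TA+\epsilon_*.\tag{3.1}$$
- If $\hat R$ is nonsingular, then
$$[\hat F]_i(\hat R+\Delta_i)=[\hat B]_i,\qquad|\Delta_i|\le2(r+1)u|\hat R|\ \text{ entrywise}.\tag{3.2}$$

These relations also hold if step 2 uses a higher precision and its factors are rounded to working precision before step 3. In that case $\hat R$ denotes the factor before rounding.

**Lemma 3.1.** *There is an event $\mathcal E$ of probability at least $1-\delta/4$ on which $\|X\|_F,\|Y\|_F\lesssim1$ and the following hold.*

*(a) The matrices $U=BM^\dagger$, $W=M^\dagger Y^TA$ and $E=(I-MM^\dagger)Y^TA$ satisfy*
$$B=UM,\qquad\|U\|,\|W\|\lesssim1,\qquad\|E\|\lesssim\sigma_{\min}(M).$$

*(b) Suppose $M+\Delta=\tilde Q\begin{bmatrix}R_{11}&R_{12}\\0&T\end{bmatrix}$, where $\tilde Q^T\tilde Q=I$ and $R_{11}$ is $j\times j$. Then*
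$$\sigma_j\lesssim\sigma_{\min}(R_{11})+\|\Delta\|\quad(j\ge1),\qquad\|T\|\lesssim\sigma_{j+1}+\|\Delta\|\quad(j<r).$$

**Proof.** If a matrix with $j$ columns has $\sigma_{\min}\le\xi$, some column is within $\sqrt j\,\xi$ of the span of the others. For a $j\times j$ Gaussian matrix this has probability at most $j^{3/2}\xi$.

Let $V_j$ hold the first $j$ right singular vectors of $A$, let $X_j=[x_1,\dots,x_j]$, and let $Q_B$ be an orthonormal basis of the range of $B$. By a union bound, with probability at least $1-\delta/4$,
$$\|X\|_F,\|Y\|_F\lesssim1,\qquad\sigma_{\min}(Y^TQ_B)\gtrsim1,\qquad\sigma_{\min}(V_j^TX_j)\gtrsim1\quad(1\le j\le r).$$
Call this event $\mathcal E$. On it, $U=Q_B(Y^TQ_B)^\dagger$, which proves the claims about $U$. Also
$$\sigma_{\min}(Y^TAX_j)\gtrsim\sigma_{\min}(AX_j)\gtrsim\sigma_j.\tag{3.3}$$
Put $Z_j=(V_j^TX_j)^{-1}V_j^T$. Since $V_j^T(I-X_jZ_j)=0$,
$$\|Z_j\|\lesssim1,\qquad\|A-AX_jZ_j\|\lesssim\sigma_{j+1}.\tag{3.4}$$
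Thus $Y^TA=MZ_r+E_0$ with $\|E_0\|\lesssim\sigma_{r+1}\lesssim\sigma_{\min}(M)$. In particular, $E_0=0$ if $M$ is rank deficient. Part (a) follows from $W=M^\dagger MZ_r+M^\dagger E_0$ and $E=(I-MM^\dagger)E_0$.

The first bound in (b) follows from (3.3). For the second, subtract from $M+\Delta$ its first $j$ columns times $Z_jX$. This leaves the block row $[0,T]$ unchanged, and by (3.4) the result has norm $\lesssim\sigma_{j+1}+\|\Delta\|$. ∎

### 3.2 Reduction to the smallest singular value

**Lemma 3.2.** *On $\mathcal E$, let $\tilde M=M+\Delta$ with $\Delta=\epsilon_*$. Suppose $g$ is in the range of $\tilde M$, $\|g\|\lesssim_\kappa1$ and $g^T\tilde M=[B]_i+\epsilon_*$. Then $g^TY^TA=[A_{\rm GN}]_i+\epsilon_*$.*

**Proof.** We have $Y^TA=MW+E$ and $A_{\rm GN}=BW$. Since $g^TMW=[B]_iW+\epsilon_*$, it remains to bound $g^TE$. If $\sigma_{\min}(M)\le2\|\Delta\|$, then $E=\epsilon_*$ by Lemma 3.1(a). Otherwise $g=\tilde Ma$ with $\|a\|\le2\|g\|/\sigma_{\min}(M)$. As $M^TE=0$, we get $g^TE=a^T\Delta^TE=\epsilon_*$, again by Lemma 3.1(a). ∎

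This lemma already removes the factor $\sqrt r$ for SGN on $\mathcal E$. In the proof of [16, Thm. 4.1], the computed rows of $BM_\epsilon^\dagger$ have the form $g^T=([B]_i+\epsilon_*)\tilde M_\epsilon^\dagger$, with $\tilde M$ depending on $i$. Writing $[B]_i=[U]_i\tilde M+\epsilon_*$ shows that the lemma applies whenever $u\le\epsilon\lesssim u$.

For plain GN there is a further issue, since $\|\Delta_i\|$ in (3.2) may exceed $\sigma_{\min}(\hat R)$. The grading of the rows of $\hat R$ resolves it.

**Lemma 3.3.** *On $\mathcal E$, if $\sigma_{\min}(\hat R)\gtrsim_\kappa u$, then (2.2) holds.*

**Proof.** By the hypothesis and Lemma 3.1(b), the leading $j\times j$ block of $\hat R$ has $\sigma_{\min}\gtrsim_\kappa\sigma_j+u$. Hence $\|\hat R^{-1}e_j\|\lesssim_\kappa(\sigma_j+u)^{-1}$. Lemma 3.1(b) with $j-1$ in place of $j$ gives $\|[\hat R]_j\|\lesssim_\kappa\sigma_j+u$. Therefore
$$\|\hat R^{-1}\Delta_i\|\le\sum_j\|\hat R^{-1}e_j\|\,\|[\Delta_i]_j\|\lesssim_\kappa u .$$
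The left side is thus at most $\frac12$, and $\|(\hat R+\Delta_i)^{-1}\|\lesssim_\kappa1/u$.

From $B=UM$ and (3.1) we have $[\hat B]_i=[U]_iQ(\hat R+\Delta_i)+\epsilon_*$. Then (3.2) gives $\|[\hat F]_i\|\lesssim_\kappa1$, and in turn $[\hat F]_i\hat R=[B]_i+\epsilon_*$. Apply Lemma 3.2 with $\tilde M=Q\hat R$ and $g^T=[\hat F]_iQ^T$, and note that $[\hat A]_i=g^TY^TA+\epsilon_*$. ∎

## 4 Numerical stability in one precision

In this section (2.1) uses FMA and $u\le\Gamma^{-C_0rs}$, where $C_0=C_0(\kappa)$ is chosen after all other constants. Put
$$\rho=\Gamma^{-c_1\kappa},\qquad\eta=\rho\,\Gamma^{-c_2},\qquad k=\#\{j\le r:\sigma_j>\eta\}.$$
Here $c_1,c_2$ are large absolute constants, so $k\ge1$. Exponents hidden in $\lesssim$ without a subscript do not depend on $c_1,c_2$.

Assume for now that $k<r$. After $k$ Householder steps the trailing matrix is so small that all later rounding errors are negligible compared with $\rho u$. We therefore follow one column $j>k$ through the first $k$ steps. Writing $z_-$ for $z$ without its first entry, the exact computation is
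$$z^0=Y^TAx_j,\qquad w_t=\tau_tv_t^Tz^{t-1},\qquad z^t=(z^{t-1}-w_tv_t)_-\qquad(1\le t\le k).\tag{4.1}$$
We collect the intermediate results in
$$\zeta=(z^0,w_1,z^1,w_2,\dots,z^{k-1},w_k)\in\mathbb R^D,\qquad D\le2rs,$$
and call $(z^{t-1},w_t)$ its $t$th block. The output $z^k$ is not included.

The computed vector $\hat\zeta$ is a lattice point near $\zeta$. We will see that if $\hat z^k$ nearly lies in a given subspace, then this lattice point lies in a polytope of small volume. As $x_j$ varies, the polytope moves evenly modulo the lattice, so it rarely contains a lattice point.

### 4.1 Lemmas

**Lemma 4.1.** *Let $\mathcal K\subset\mathbb R^D$ be compact, $0<\xi\le\frac12$, $\mathcal K^+=\mathcal K+[-\xi,\xi]^D$, and let $H\ge D/\xi$ be an integer. Suppose $|h^T\alpha|\ge(2H)^D$ for all $h\in\mathbb Z^D$ with $0<\|h\|_\infty<H$. Then for every $\theta\in\mathbb R^D$, the set of $\lambda\in[0,1]$ with $\theta+\lambda\alpha\in\mathcal K+\mathbb Z^D$ has measure at most $4\operatorname{vol}\mathcal K^+$.*

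**Proof.** The Fejér kernel $H^{-1}(\sin\pi Hx/\sin\pi x)^2$ has integral 1 over $[-\frac12,\frac12]$ and is at most $1/(4Hx^2)$ there. Its mass outside $[-\xi,\xi]$ is thus at most $1/(2D)$. Its $D$-fold product therefore has mass at least $\frac12$ in $[-\xi,\xi]^D$.

Let $\Phi$ be twice the convolution, on $\mathbb R^D/\mathbb Z^D$, of this product with the indicator of $\mathcal K^++\mathbb Z^D$. Then $\Phi\ge0$, and $\Phi\ge1$ on $\mathcal K+\mathbb Z^D$. Its Fourier coefficients vanish unless $\|h\|_\infty<H$ and have modulus at most $2\operatorname{vol}\mathcal K^+$. Integrate $\Phi(\theta+\lambda\alpha)$ over $[0,1]$. Each of the fewer than $(2H)^D$ nonconstant terms contributes at most $2\operatorname{vol}\mathcal K^+/(\pi|h^T\alpha|)$. ∎

The next lemma excludes integer relations among the intermediate results, even when the core has low rank.

**Lemma 4.2.** *Let $h\in\mathbb Z^D$ be nonzero, and let its first nonzero block have index $t$. For all $a\in\mathbb R$ and $0<\xi<1$,*
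$$\mathbb P\big(\mathcal E\cap\{|h^T\zeta-a|\le\xi\sigma_t\}\big)\lesssim\xi^{1/3}.$$
*Moreover, $\mathbb P(\mathcal E\cap\{|p_{t1}|\le\xi\sigma_t\})\lesssim\xi^{1/2}$ for each $t\le k$.*

**Proof.** Let $b$ be the component of $Ax_t$ orthogonal to $Ax_1,\dots,Ax_{t-1}$. It is almost surely nonzero because $\operatorname{rank}A\ge k$. Given $X$, the isotropic Gaussian vector $Y^Tb$ is independent of the first $t-1$ reflectors. The rest of $Ax_t$ does not contribute to $p_t$. Hence $q=p_t/\|p_t\|$ is uniform on the unit sphere of $\mathbb R^{s-t+1}$, where $s-t+1\ge2$.

A coordinate of $q$ has density at most $C\sqrt s\,(1-x^2)^{-1/2}$. So for a nonzero integer vector $h'$ and any real $a'$,
$$\mathbb P(|h'^Tq-a'|\le\xi)\le C\sqrt{s\xi}.\tag{4.2}$$
On $\mathcal E$ we have $\|p_t\|\gtrsim\sigma_t$ by Lemma 3.1(b). This proves the second claim.

Now condition on $Y,x_1,\dots,x_k$. By (4.1), $h^T\zeta=g^Tx_j$ for a fixed vector $g$. To bound $\|g\|$ from below, substitute $x_t$ for $x_j$ in (4.1). The $t$th block becomes $(p_t,\ p_{t1}+\operatorname{sign}(p_{t1})\|p_t\|)$, and all later blocks vanish. If $(\tilde h,h_0)$ is the $t$th block of $h$, then
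$$g^Tx_t=\|p_t\|\big((\tilde h+h_0e_1)^Tq\pm h_0\big).$$
Either $\tilde h+h_0e_1\ne0$ and (4.2) applies, or the bracket is a nonzero integer. So the bracket has modulus at least $\xi^{2/3}$, except with probability $\lesssim\xi^{1/3}$. On the rest of $\mathcal E$ we have $\|g\|\gtrsim\xi^{2/3}\sigma_t$. For any such fixed $g$, the Gaussian variable $g^Tx_j$ lies within $\xi\sigma_t$ of $a$ with probability $\lesssim\xi^{1/3}$. ∎

**Lemma 4.3.** *Let $\Pi\in\mathbb R^{(\ell+1)\times(s-k)}$ have orthonormal rows and depend only on $Y$ and the columns of $X$ other than $x_j$. Then*
$$\mathbb P\big(\mathcal E\cap\{\|\Pi\hat z^k\|\le\rho u\}\big)\le\frac\delta{2r}.$$

**Proof.** *Step 1: a good event.* We claim that, after removing probability at most $\delta/(4r)$ from $\mathcal E$, we obtain an event $\mathcal G$ with three properties. The first two are:

- (G1) $|z^0_i|\gtrsim1$ for all $i$, and $|w_t|\gtrsim\sigma_t$ for all $t\le k$.
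- (G2) $|p_{t1}|\ge\mu$ for $t\le k$, and $\operatorname{dist}(\zeta_\nu,\mathcal P)\ge\mu$ for $\nu\le D$, where $\mu\gtrsim_\kappa1$.

Both follow from Lemma 4.2 with coordinate vectors $h$. For (G2), note that $\|\zeta\|\lesssim1$ on $\mathcal E$, so the relevant part of the $\mu$-neighborhood of $\mathcal P$ is covered by $O(\log(\Gamma/\mu))$ intervals of length $O(\mu)$.

Let $d_\nu$ be the spacing at $\zeta_\nu$. There is a fixed power of two $J\lesssim_\kappa1$ such that $J^{-1}\le u/d_\nu\le J$ whenever $\mathcal E$ and (G2) hold. Put $\xi=\rho/(10sDJ^2)$ and $H=\lceil D/\xi\rceil$. Lemma 4.2 and a union bound over $(2HJ^2+1)^D$ vectors give the third property:

- (G3) $|h^T\zeta|\ge\mu'$ for all $h\in\mathbb Z^D$ with $0<\|h\|_\infty\le HJ^2$, where $\mu'=\Gamma^{-C(\kappa)rs}$.

Set $N=2J(2H)^D/\mu'\le\Gamma^{C(\kappa)rs}$. None of these parameters depends on $u$. Call a pair $(X,Y)$ *bad* if it lies in $\mathcal G$ and $\|\Pi\hat z^k\|\le\rho u$. We must show that bad pairs have probability at most $\delta/(4r)$.

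*Step 2: localization.* Condition on $Y$, on the other columns of $X$, on the direction of $x_j$, and on which interval $[(1+Nu)^i,(1+Nu)^{i+1})$, $i\in\mathbb Z$, contains $\|x_j\|$. This leaves a segment
$$x_j=(1+\lambda Nu)x^0,\qquad0\le\lambda<1,$$
on which $\Pi$ and the first $k$ exact and computed reflectors are constant. We may assume that the segment contains a bad point. Then $\|x^0\|\lesssim1$. Since $\|x_j\|$ has density proportional to $x^{n-1}e^{-x^2/2}$, the conditional density of $\lambda$ is at most 2.

Let $\bar\zeta,\bar z^k$ be the results of running (4.1) in exact arithmetic with the *computed* $\hat\tau_t,\hat v_t$. They are linear in $x_j$, so $\bar\zeta=(1+\lambda Nu)\bar\zeta^0$. The computed reflectors are orthogonal to within $Csu$, so on $\mathcal G$,
$$\|\hat\zeta-\bar\zeta\|+\|\hat z^k-\bar z^k\|\lesssim u.\tag{4.3}$$

By (G2), the map from pivot column to $(\tau_t,v_t)$ has Lipschitz constant $\lesssim_\kappa1$ within distance $\mu/2$ of $p_t$. By induction on $t$, the first $k$ computed reflectors are therefore within $\Gamma^{C(\kappa)r}u$ of the exact ones. Consequently, at every bad point of the segment, $\zeta$, $\bar\zeta$ and $\hat\zeta$ are within $\Gamma^{C(\kappa)rs}u$ of $\bar\zeta^0$.

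For large $C_0$ this has two consequences. First, by (G2) the $d_\nu$ are the same at all these points, and $\hat\zeta_\nu$ is obtained by rounding to $d_\nu\mathbb Z$. Second, (G3) holds for $\bar\zeta^0$ with $\mu'/2$ in place of $\mu'$.

Write $\bar\zeta_\nu/d_\nu=\theta_\nu+\lambda\alpha_\nu$, where $\alpha_\nu=Nu\bar\zeta^0_\nu/d_\nu$. If $h\in\mathbb Z^D$ and $0<\|h\|_\infty<H$, then $h'_\nu=h_\nu Ju/d_\nu$ defines a nonzero integer vector with $\|h'\|_\infty\le HJ^2$. Hence
$$|h^T\alpha|=\frac NJ\,|h'^T\bar\zeta^0|\ge(2H)^D.\tag{4.4}$$

*Step 3: the polytope.* At a bad point, the error $f=\hat\zeta-\bar\zeta=(f^0,\omega_1,\dots,f^{k-1},\omega_k)$ satisfies
$$|f^0_i|\le Kd\qquad(1\le i\le s),\tag{4.5a}$$
$$|\omega_t-\hat\tau_t\hat v_t^Tf^{t-1}|\le Kd\qquad(1\le t\le k),\tag{4.5b}$$
$$\big|\big(f^t-(f^{t-1}-\omega_t\hat v_t)_-\big)_i\big|\le d/2\qquad(1\le t<k,\ 1\le i\le s-t),\tag{4.5c}$$
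$$\|a+\Pi(f^{k-1}-\omega_k\hat v_k)_-\|\le3\rho u.\tag{4.5d}$$
Here $d$ is the spacing of the coordinate concerned, namely $z_i^0$, $w_t$ or $z_i^t$. Further, $K\lesssim1$, and $a$ is the value of $\Pi\bar z^k$ at one fixed bad point of the segment.

Indeed, (4.5a) follows from (4.3) and (G1). The left side of (4.5b) equals $|\hat w_t-\hat\tau_t\hat v_t^T\hat z^{t-1}|$. By Lemma 3.1(b) this is $\lesssim u\|\hat z^{t-1}\|\lesssim u\sigma_t$, while $d\gtrsim u\sigma_t$ by (G1). The left side of (4.5c) is the error of one FMA.

For (4.5d), the rounding error of the $k$th update has norm at most $u\|\hat z^k\|$, since it also uses FMA. Lemma 3.1(b) gives $\|\hat z^k\|\lesssim\eta$, so this error is at most $\rho u$ if $c_2$ is large. Also $\|a\|\lesssim u$ by (4.3). Hence $\Pi\bar z^k$ varies along the segment by $\lesssim Nu^2$, and so by at most $\rho u$. Adding these two contributions to $\|\Pi\hat z^k\|\le\rho u$ gives (4.5d).

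Let $\mathcal K$ be the compact set of vectors $(f_\nu/d_\nu)_\nu$ for which $f$ satisfies (4.5). Since $\hat\zeta_\nu\in d_\nu\mathbb Z$, every bad $\lambda$ satisfies
$$\theta+\lambda\alpha\in-\mathcal K+\mathbb Z^D.\tag{4.6}$$

*Step 4: its volume.* By the choice of $\xi$, the points of $\mathcal K^+=\mathcal K+[-\xi,\xi]^D$ satisfy (4.5) with $K,\frac12,3$ replaced by $K+1,\frac12+\frac1D,4$. Take as new coordinates the linear forms in (4.5a)–(4.5c), each divided by its $d$. This change of variables is unit triangular and preserves volume. The coordinates from (4.5b) and (4.5c) range over a box of volume at most $(2K+2)^k(1+2/D)^D$.

Fix those coordinates. Then $(f^{k-1}-\omega_k\hat v_k)_-=Lf^0+\text{const}$, where $L$ is the linear map $z^0\mapsto\bar z^k$. The rows of $L$ are nearly orthonormal, and the spacings of $z^0$ are $\gtrsim u$ by (G1). Thus (4.5d) confines an $(\ell+1)$-dimensional orthogonal projection of the scaled vector $f^0$ to a ball of radius $\lesssim\rho$. The whole scaled vector has norm at most $(K+1)\sqrt s$. Altogether,
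$$\operatorname{vol}\mathcal K^+\le\Gamma^{Cs}\rho^{\ell+1}\le\Gamma^{(C-c_1)s}\le\frac\delta{32r}$$
for large $c_1$, where we used $s\le\kappa(\ell+1)$.

By (4.4), (4.6) and Lemma 4.1, the conditional probability that $\lambda$ is bad is at most $2\cdot4\cdot\delta/(32r)=\delta/(4r)$. ∎

### 4.2 Stability of plain GN

We can now prove the main result.

**Theorem 4.1.** *For every $\kappa$ there is $C(\kappa)$ with the following property. Let $A\ne0$, let $X,Y$ be Gaussian, and let $r+\ell\le\kappa(\ell+1)$. Run Algorithm 1.1 in one precision with $u\le\Gamma^{-C(\kappa)rs}$, using FMA in (2.1). Then with probability at least $1-\delta$, the factor $\hat R$ is nonsingular and*
$$\|\hat A-A_{\rm GN}\|_F\le\Gamma^{C(\kappa)}u\|A\|_F.$$

**Proof.** By Lemma 3.3 it suffices to show that $\sigma_{\min}(\hat R)\gtrsim_\kappa u$ on $\mathcal E$, except with probability $\delta/2$. If $k=r$, this follows from Lemma 3.1(b).

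Otherwise let $\hat T\in\mathbb R^{(s-k)\times(r-k)}$ be the computed trailing matrix after $k$ steps. Its column coming from $x_j$ depends only on $Y,x_1,\dots,x_k$ and $x_j$. The span of its other columns has codimension at least $\ell+1$ and does not depend on $x_j$. Choose $\Pi$ to annihilate that span. By Lemma 4.3 and a union bound over $j$, outside a subset of $\mathcal E$ of probability at most $\delta/2$, every column of $\hat T$ is at distance more than $\rho u$ from the span of the others. Then $\sigma_{\min}(\hat T)\ge\rho u/\sqrt r$.

Partition $\hat R$ after row and column $k$. The block $\hat R_{22}$ is the computed triangular factor of $\hat T$. Since $\|\hat T\|\lesssim\eta$,
$$\sigma_{\min}(\hat R_{22})\ge\frac{\rho u}{\sqrt r}-\Gamma^C\eta u\ge\frac{\rho u}{2\sqrt r}$$
for large $c_2$. Also $\sigma_{\min}(\hat R_{11})\gtrsim\eta$ by Lemma 3.1(b), and $\|\hat R_{12}\|\lesssim1$. Block inversion gives $\|\hat R^{-1}\|\lesssim(\eta\rho u)^{-1}\lesssim_\kappa1/u$. ∎

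Thus the unmodified algorithm has a polynomial error constant, uniformly in $A$, as soon as the word length exceeds $C(\kappa)rs\log_2\Gamma$.

## 5 Numerical stability with guard bits

The word length in Theorem 4.1 is large because the proof equidistributes up to $2rs$ quantities at once. If the core is factored slightly more accurately than it is formed, a bounded number at a time is enough. In this section we assume only $u\le\Gamma^{-C_0}$, with $C_0=C_0(\kappa)$ chosen last.

### 5.1 Lemmas

**Lemma 5.1.** *Let $Z\in\mathbb R^{s\times r}$ have independent rows with $\mathbb P(|[Z]_iv|\le\lambda)\le p_0$ for all $i$ and all unit vectors $v$. Then*
$$\mathbb P\big(\sigma_{\min}(Z)\le\lambda/\sqrt r\big)\le\binom s{\ell+1}p_0^{\ell+1}\le(e\kappa p_0)^{\ell+1}.$$

**Proof.** Write $Z=Z_0+gv_0^T$ with $\operatorname{rank}Z_0<r$, $\|v_0\|=1$ and $\|g\|=\sigma_{\min}(Z)$. Among the rows of $Z_0$, choose a basis of its row space with maximum volume. By Cramer's rule, every row of $Z_0$ is a combination of these rows with coefficients in $[-1,1]$.

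Extend their index set to a set $I$ of size $r-1$. Each of the other $\ell+1$ rows of $Z$ is then within $\sqrt r\|g\|$ of the span of the rows of $Z$ in $I$. For a fixed $I$, condition on those rows and apply the hypothesis to a unit vector orthogonal to them. A union bound over $I$ finishes the proof. ∎

**Lemma 5.2.** *Let $p=1/(200e\kappa)$. With probability at least $1-\delta/8$ over $X$, we have*
$$\mathbb P_Y\big(|[\hat M]_iv|\le c\,p^2\delta u/r^2\big)\le100p$$
*for all $i$ and all unit vectors $v$.*

**Proof.** *Step 1: conditions on $X$.* Let $\hat b_j$ be the columns of $\hat B$. Let $i_0$ index a row of $A$ of largest norm, and put $\beta^T=[\hat B]_{i_0}$. Let $q$ be the least even integer with $q\ge30/p^2$. We also use parameters $J,H\lesssim_\kappa1$, fixed below independently of $u$. With probability at least $1-\delta/8$,
$$\|X\|_F\lesssim1,\qquad|\beta_j|\gtrsim1,\qquad\|\hat b_j\|\ge c\delta/r\quad(1\le j\le r),\tag{5.1}$$
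and
$$\operatorname{dist}\Big(\sum_jh_j2^{n_j}\beta_j,\ \mathbb Z\Big)\ge u^{1/8}\tag{5.2}$$
for all integers $n_j$ with $J^{-1}\le2^{n_j}\le J$ and all nonzero $h\in\mathbb Z^r$ with $\|h\|_\infty\le H$ and at most $q$ nonzero entries.

To see this, note that when $\|X\|_F\lesssim1$, the $\beta_j$ are within $\lesssim u$ of independent Gaussians of variance at least $1/m$. Each sum in (5.2) is then within $\lesssim_\kappa u$ of a Gaussian of variance $\gtrsim_\kappa1$, and there are $\lesssim_\kappa1$ different sums. The last bound in (5.1) follows from $\mathbb P(\|Ax_j\|\le\xi\|A\|_F)\le\sqrt e\,\xi$. This in turn follows from Markov's inequality and $\mathbb Ee^{-t\|Ax_j\|^2}\le(1+2t\|A\|_F^2)^{-1/2}$.

Fix such an $X$ and a unit vector $v$. Let $y$ be the $i$th column of $Y$. Except with probability $p$, we have $\|y\|\lesssim_\kappa1$, and hence $[\hat M]_iv=y^T\hat Bv+\epsilon_*$. If $\|\hat Bv\|\ge\sqrt u$, the lemma follows from the bound on the Gaussian density. We may therefore assume $|\beta^Tv|\le\|\hat Bv\|<\sqrt u$.

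*Step 2: local form of an inner product.* Except with total probability $4p$, the following hold:

- $\|y\|\lesssim_\kappa1$ and $|y_{i_0}|\ge p$;
- $|y^T\hat b_j|\ge(p/r)\|\hat b_j\|$ for all $j$;
- $y_{i_0}$, and each exact partial sum containing the term $y_{i_0}\beta_j$ in the evaluation of $y^T\hat b_j$, is at distance at least $\sqrt u$ from $\mathcal P$.

The last item includes the term itself as a partial sum. It concerns at most $mr+1$ Gaussians, each with standard deviation $\gtrsim1$ and $\lesssim1$.

Let $N$ be a power of two in $[u^{-1/4},2u^{-1/4})$. Split the floating-point numbers of each sign and exponent into runs of $N$ consecutive numbers. Condition on the other entries of $y$ and on the run containing the rounded value $\hat y$ of $y_{i_0}$. We need only consider conditionings compatible with the three properties above. Then $\hat y=\hat y_0+\nu d$ with $0\le\nu<N$, and each $\nu$ has conditional probability at most $2/N$.

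As $\nu$ varies, the computed partial sums containing $\hat y\beta_j$ stay within $\lesssim_\kappa u^{3/4}$ of the exact ones at a point with those properties. So each of their roundings is to a fixed grid. Therefore
$$\hat M_{ij}=\phi_j(\hat y\beta_j),$$
where $\phi_j:\mathbb R\to\mathbb R$ is a fixed composition of translations and roundings to grids. Let $L_j$ be twice the largest spacing among these grids. The final rounding shows that $L_j\ge L_0:=c\,p\,\delta u/r^2$. Also $L_j\lesssim_\kappa u$. Thus $d/L_j$ is a power of two in $[J^{-1},J]$ for some $J\lesssim_\kappa1$, which fixes $J$.

Each map in the composition is nondecreasing and commutes with translation by $L_j$. The coarsest rounding takes only two values modulo $L_j$. Hence some interval of length $L_j$ splits into at most two intervals on which $\phi_j$ is constant. Define
$$\chi_j(x)=\phi_j(L_jx)/L_j-x-a_j,$$
with $a_j$ chosen so that this 1-periodic function has mean zero. It has oscillation at most 1 and total variation at most 2 per period. For uniform $x$, the variable $\chi_j(x)$ has density at most 2.

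Put $S=(\sum_jv_j^2L_j^2)^{1/2}\ge L_0$ and $\gamma_j=v_jL_j/S$, so that $\|\gamma\|=1$. Then
$$[\hat M]_iv=\text{const}+\nu d\,\beta^Tv+S\Psi,\qquad\Psi=\sum_j\gamma_j\chi_j(\theta_j+\nu\alpha_j),$$
with $\theta_j=\hat y_0\beta_j/L_j$ and $\alpha_j=d\beta_j/L_j$. The middle term is at most $Nd\sqrt u\le pS$ in modulus. Hence $|[\hat M]_iv|\le pL_0$ implies $|\Psi-a|\le2p$ for a constant $a$. It remains to prove that
$$\mathbb P(|\Psi-a|\le2p)\le40p\qquad\text{for uniform }\nu,\tag{5.3}$$
since the probability in the lemma is then at most $4p+2\cdot40p$.

*Step 3: moments.* Let $\Psi_*$ be $\Psi$ with the phases $\theta_j+\nu\alpha_j$ replaced by independent uniform variables. By symmetrization and Khintchine's inequality, $\mathbb E\Psi_*^q\le q^{q/2}$. A linear combination, with unit coefficient vector, of independent variables with densities at most $K$ has density at most $\sqrt2K$ [19, Thm. 1.2]. So $\Psi_*$ has density at most $2\sqrt2$.

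We use two classical inequalities [6, Ch. 1]. By the Erdős–Turán–Koksma inequality, the discrepancy of a point set in dimension at most $q$ is at most $C_q(1/H+\Sigma)$. Here $\Sigma$ is the sum of the moduli of its normalized exponential sums with frequencies $0<\|h\|_\infty\le H$. By the Koksma–Hlawka inequality, the error in averaging a function over the points is at most the discrepancy times its Hardy–Krause variation.

For any set of at most $q$ phases, (5.2) bounds each exponential sum by $1/(2Nu^{1/8})\le u^{1/8}$. Choosing first $H$ and then $C_0$, we make all the corresponding discrepancies at most $\mathcal D=(p/(3\sqrt r))^{q+1}$. A product $\prod_j\chi_j^{k_j}$ of total degree $t$ has Hardy–Krause variation at most $\prod_j(1+2k_j)\le3^t$. Expanding the power and using $\|\gamma\|_1\le\sqrt r$, we obtain
$$|\mathbb E\Psi^t-\mathbb E\Psi_*^t|\le(3\sqrt r)^t\mathcal D\qquad(t\le q).$$

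Let $\Phi(x)=(\sin z/z)^2$ with $z=(x-a)/(2p)$. Then $\int\Phi=2\pi p$, and $\Phi\ge\frac12$ for $|x-a|\le2p$. Since $\Phi$ is an average of complex exponentials with frequencies in $[-1/p,1/p]$, we have $|\Phi^{(t)}|\le p^{-t}$. Taylor's theorem at 0, with remainder of order $q$, gives
$$|\mathbb E\Phi(\Psi)-\mathbb E\Phi(\Psi_*)|\le\mathcal D\sum_{t\le q}\frac{(3\sqrt r/p)^t}{t!}+2\Big(\frac e{p\sqrt q}\Big)^q\le2p.$$
The probability in (5.3) is therefore at most $2(4\sqrt2\pi p+2p)\le40p$. ∎

### 5.2 Stability at logarithmic word length

**Theorem 5.1.** *For every $\kappa$ there are $c(\kappa),C(\kappa)>0$ with the following property. Let $A\ne0$, let $X,Y$ be Gaussian, and let $r+\ell\le\kappa(\ell+1)$ and $\delta\ge2^{-\ell}$. Run Algorithm 1.1 with $u\le\Gamma^{-C(\kappa)}$, except that step 2 uses unit roundoff*
$$u'\le c(\kappa)\,\delta^2s^{-6}\,u.$$
*Then with probability at least $1-\delta$, the factor $\hat R$ is nonsingular and (2.2) holds. FMA is not required.*

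**Proof.** Given $X$, the rows of $\hat M$ are independent. Lemmas 5.1 and 5.2 show that
$$\sigma_{\min}(\hat M)\ge c\,p^2\delta\,r^{-5/2}u\tag{5.4}$$
except with probability $\delta/8+2^{-\ell-1}$. Since $\mathbb E\|M\|_F^2=sr\|A\|_F^2$, we have $\|M\|_F\le C\sqrt{sr/\delta}$ except with probability $\delta/8$.

On the intersection of these events with $\mathcal E$, the backward error of step 2 is at most $Cs^3\delta^{-1/2}u'$. This is less than half the right side of (5.4), so Lemma 3.3 applies. The total failure probability is at most $\delta/2+2^{-\ell-1}\le\delta$. ∎

The extra $6\log_2s+2\log_2(1/\delta)+O_\kappa(1)$ bits affect only the $O(sr^2)$ operations on the core. Their number does not depend on $m$ or $n$.

## 6 Implementation

### 6.1 Choice of sketch

Our proofs use the continuous distribution of the sketch entries, and sign matrices cannot be substituted. Take $A=e_1e_1^T$, $r=6$, $\ell=3$, and any $X,Y$ with entries $\pm1$. The core is a rank-one sign matrix and is computed exactly. The first Householder step has $\|p_1\|=3$, $v_1=(1,\pm\frac14,\dots,\pm\frac14)^T$ and $\hat\tau_1=\frac43\pm\frac23u$.

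Every column $z$ of the core has $v_1^Tz=\pm3$. Since $3\hat\tau_1=4\pm2u$ rounds to 4, the update (2.1) is exact and the trailing matrix vanishes. Plain GN therefore breaks down however small $u$ is, although $A_{\rm GN}=A$.

Rounded Gaussian matrices equal sign matrices with positive probability. The example thus also shows that the exceptional event in (2.3) cannot be removed.

### 6.2 Choice of precision

The exponents in our proofs are large and have not been optimized. The theorems describe how the error and the sufficient word length scale, and do not give numerical certificates for IEEE double precision at practical sizes. Theorem 4.1 also relies on the unblocked update (2.1) with FMA, whereas Theorem 5.1 uses only the backward stability of the factorization. We have not determined whether a logarithmic word length suffices without guard bits.
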